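\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\head}[1]{\vspace{0.2cm}\noindent{\bf #1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Lb}{\overline{L}}
\def\qed{\hfill\vrule height6pt width6pt depth0pt}

\title{$k$th price auctions and the number of bidders they need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
\noindent With risk neutral bidders and iid private values on $[0,\omega]$, a $k$th price auction has a symmetric, increasing equilibrium exactly when the number of bidders reaches a threshold $N_k$, which may be infinite. This paper studies how $N_k$ grows with $k$. For a density that is positive on $[0,\omega]$ and analytic near both endpoints, $N_k=O(k)$ if and only if the density is analytic, and for $s>1$, $N_k=O(k^s)$ if and only if it is Gevrey of order $s$. For every polynomial density that is positive on $(0,\omega]$, the ratio $N_k/k$ converges. Using the generating function of Fuss--Catalan numbers, we compute its limit from the complex zeros of the density. For the density $\frac35(8x^2-8x+3)$ on $[0,1]$ and all sufficiently large $k$, the threshold is exactly $2k$.

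\head{Keywords:} $k$th price auction; existence of equilibrium; Fuss--Catalan numbers; analytic continuation; Gevrey classes

\newpage

\begin{quote}
\small ``\ldots the shortest and best way between two truths of the real domain often passes through the imaginary one''\\
---Jacques Hadamard (1945)
\end{quote}

\section{Introduction}

The winner of a $k$th price auction is the bidder with the highest bid, and the price is the $k$th highest bid. The rules make sense as soon as there are $k$ bidders, but a symmetric, increasing equilibrium may require many more. This paper asks how many. We show that the order of magnitude is set by the smoothness of the density of values, and that for polynomial densities the number of bidders needed per unit of $k$ is set by the complex zeros of the density.

Revenue equivalence leaves one candidate for the equilibrium bid function, and the difficulty is to decide whether it is increasing (Monderer and Tennenholtz, 2000). It is increasing for all $n\geq k$ when the values of the $n$ bidders are uniform (Kagel and Levin, 1993). Nawar and Sen (2018) expressed the candidate through Catalan numbers when the density is linear, and used the identities of Jensen and Hagen--Rothe in their analysis of the triangle distribution. Mihelich and Shu (2018, 2019) wrote the candidate for general distributions in terms of the quantile function. They proved existence for power distributions and for quantile functions with positive derivatives. These existence results hold however few bidders there are. To our knowledge, the number of bidders that other distributions require has not been studied as a function of $k$.

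We keep the model of Nawar and Sen: bidders are risk neutral and values are iid on $[0,\omega]$. Existence is monotone in $n$, so it is described by a threshold $N_k$ (Proposition 1, Section 2). Our first result compares $N_k$, in both directions, with the $k$th root of the $k$th derivative of the quantile function. For densities that are positive on $[0,\omega]$ and analytic near the endpoints, it shows that $O(k)$ bidders suffice exactly when the density is analytic, and it characterizes each growth rate $O(k^s)$ in the same way (Theorem 1, Section 3.1).

Our main result concerns polynomial densities of any degree that are positive on $(0,\omega]$. We prove that $N_k/k$ converges and give a formula for the limit $\rho^*$. When $n/k\to\rho>\rho^*$, a bidder at quantile $u$ bids in the limit the value at ``quantile'' $\rho u/(\rho-1)$, as long as the quantile function can be continued that far (Theorem 2, Section 3.3). The link with Catalan numbers reappears here. Along the line $n=\rho k$, the slopes of the candidate bid functions are, up to positive factors, the Taylor coefficients of a single function built from the Fuss--Catalan series with parameter $\rho$. A nonreal dominant singularity of this function makes the slopes change sign.

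For quadratic densities we obtain more. Here $\rho^*>1$ exactly when the zeros of the density are nonreal with positive real part. In that case $N_k=\rho^*k+O(1)$, and every $\rho^*>1$ occurs. For the U-shaped density $\frac35(8x^2-8x+3)$ on $[0,1]$, we show that $N_k=2k$ for all large $k$ (Theorem 3, Section 3.4).

Several of the tools are classical. The estimate behind the necessity part of Theorem 1 adapts Bernstein's proof that absolutely monotonic functions are analytic (see Widder, 1941, Chapter IV). Lemniscate loops like those of Section 3.2 govern the convergence of Bernstein polynomials in the complex plane (Bernstein, 1936; Lorentz, 1953, Chapter IV). Our nonexistence argument is a quantitative form of Pringsheim's theorem, obtained by singularity analysis (Flajolet and Sedgewick, 2009).

Section 2 sets up the model and defines the threshold, and Section 3 studies its growth. The Appendix contains the proofs of the auxiliary results.

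\section{The basic framework}

One object is sold to $n$ risk neutral bidders in a $k$th price auction, where $n\geq k\geq3$. Values are private and iid on $[0,\omega]$, with $\omega<\infty$. Their distribution function $F$ is increasing and has a continuous density $f$. Let $Q=F^{-1}$ be the quantile function, and write $q=Q'$ where the derivative exists. Throughout, \emph{increasing} means strictly increasing, and \emph{equilibrium} means a symmetric equilibrium whose common strategy $\beta:[0,\omega]\to\mathbb R_+$ is increasing.

We use the following consequence of revenue equivalence (Nawar and Sen, 2018, Proposition 1 and equation (6); see also Monderer and Tennenholtz, 2000). An increasing $\beta$ is an equilibrium if and only if, for all $x\in[0,\omega]$,
$$\binom{n-2}{k-2}\int_0^x\beta(y)[F(x)-F(y)]^{k-2}F(y)^{n-k}f(y)\,dy=\int_0^xyF(y)^{n-2}f(y)\,dy.$$
Put $\nu=n-1$, $r=k-2$ and $b=\beta\circ Q$. Changing variables to quantiles and differentiating once gives the equivalent condition
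\be\label{eq}
u^{\nu-1}Q(u)=r\binom{\nu-1}{r}\int_0^ub(s)s^{\nu-r-1}(u-s)^{r-1}\,ds\qquad(0\leq u\leq1).
\ee
It is convenient to let $\nu$ be any real number greater than $r$. We call $(\nu,r)$ \emph{feasible} if (\ref{eq}) has an increasing solution $b:[0,1]\to\mathbb R_+$. Thus the auction has an equilibrium if and only if $(n-1,k-2)$ is feasible.

\head{Proposition 1} {\it If $(\nu,r)$ is feasible with solution $b$ and $\nu'\geq\nu$, then $(\nu',r)$ is feasible with a solution that is at most $b$. Consequently there is a threshold $N_k\in\{k,k+1,\ldots\}\cup\{\infty\}$ such that the $k$th price auction has an equilibrium if and only if $n\geq N_k$. Moreover $N_{k+1}\geq N_k+1$.}

\head{Proof} See the Appendix. \qed

\head{Remark 1} If $(\nu,r)$ is feasible, then (\ref{eq}) makes $Q$ Lipschitz on $[\varepsilon,1]$ for every $\varepsilon>0$. So $N_k=\infty$ for all $k\geq3$ if $f$ vanishes at a point of $(0,\omega]$. A zero of $f$ at the origin, as in the triangle distribution, is allowed.

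\section{The threshold of a $k$th price auction}

For a function $g$ that is smooth at $1$, define
\be\label{T}
T_{\nu,r}[g]:=[t^r]\,(1+t)^\nu g(1+t)=\sum_{j=0}^r\binom{\nu}{r-j}\frac{g^{(j)}(1)}{j!},
\ee
where $[t^r]$ denotes the Taylor coefficient at $0$. We write $g_u(\zeta):=g(u\zeta)$ and $\theta:=u\,d/du$. For integer $\nu$, the first formula of the next lemma is that of Mihelich and Shu (2019, Theorem 3.1).

\head{Lemma 1} {\it Suppose $Q$ is infinitely differentiable on $(0,1]$ and $\theta^jQ(u)\to0$ as $u\to0$ for every $j\geq0$. Then any increasing solution of $(\ref{eq})$ coincides on $(0,1)$ with the function $b_{\nu,r}$, where
\be\label{bid}
b_{\nu,r}(u):=\frac{T_{\nu-1,r}[Q_u]}{\binom{\nu-1}{r}},\qquad b_{\nu,r}'(u)=\frac{T_{\nu,r}[q_u]}{\binom{\nu-1}{r}}.
\ee
The pair $(\nu,r)$ is feasible if $T_{\nu,r}[q_u]>0$ for all $u\in(0,1]$. It is not feasible if $T_{\nu,r}[q_u]<0$ for some $u\in(0,1]$.}

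\head{Proof} See the Appendix. \qed

\subsection{The threshold in terms of smoothness}

A function $g$ on a compact interval is \emph{Gevrey of order} $s\geq1$ if $|g^{(j)}|\leq C^{j+1}(j!)^s$ for some $C$ and all $j$. Order $1$ means analytic. We use the fact that the inverse of a Gevrey function of order $s$ with nonvanishing derivative is again Gevrey of order $s$ (Komatsu, 1979).

\head{Theorem 1} {\it Let $(\lambda_k)$ be a positive sequence such that $\lambda_k/k$ is nondecreasing and $\lambda_{k+1}/\lambda_k$ is bounded.}
\begin{enumerate}[(i)]
\item {\it If $f$ is positive and infinitely differentiable on $[0,\omega]$ and $\max_{[0,1]}|Q^{(k)}|^{1/k}=O(\lambda_k)$, then $N_k=O(\lambda_k)$.}
\item {\it If $N_k=O(\lambda_k)$, then $Q$ is infinitely differentiable on $(0,1)$ and $\max_I|Q^{(k)}|^{1/k}=O(\lambda_k)$ for every compact interval $I\subset(0,1)$.}
\item {\it Suppose $f$ is positive on $[0,\omega]$ and analytic at $0$ and $\omega$, and let $s\geq1$. Then $N_k=O(k^s)$ if and only if $f$ is Gevrey of order $s$ on $[0,\omega]$.}
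\end{enumerate}

\noindent{\bf Proof} (i) Lemma 1 applies and $\min q>0$. Since $\lambda_{j+1}/\lambda_j$ is bounded, there is a $C$ with $|q^{(j)}|\leq(C\lambda_j)^j$ for all $j\geq1$. For $1\leq j\leq r$,
\be\label{ratio}
\frac{\binom{\nu}{r-j}}{\binom{\nu}{r}}=\frac{r(r-1)\cdots(r-j+1)}{(\nu-r+1)\cdots(\nu-r+j)}\leq\Big(\frac{r}{\nu-r}\Big)^j.
\ee
Using $j!\geq(j/e)^j$ and $\lambda_j/j\leq\lambda_r/r$ in (\ref{T}), we get
$$\frac{T_{\nu,r}[q_u]}{\binom{\nu}{r}}\geq\min q-\sum_{j=1}^r\Big(\frac{eC\lambda_r}{\nu-r}\Big)^j.$$
This is positive once $\nu-r$ exceeds a fixed multiple of $\lambda_r$. Since $k=O(\lambda_k)$, the claim follows.

(ii) Suppose there is an equilibrium with $n$ bidders, and let $\phi(u)=u^{n-2}Q(u)$. By (\ref{eq}), $\phi$ has $k-3$ continuous derivatives, and $\phi,\phi',\ldots,\phi^{(k-3)}$ are nonnegative and nondecreasing. Let $u\in[\varepsilon,1-\varepsilon]$ and $h=\varepsilon uk/n\leq\varepsilon$. For $j\leq k-3$, Taylor's theorem gives
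$$\phi^{(j)}(u)\frac{h^j}{j!}\leq\phi(u+h)\leq\omega e^ku^{n-2}.$$
As $j!\leq k^j$, we obtain $0\leq\phi^{(j)}(u)\leq\omega e^ku^{n-2}(n/\varepsilon^2)^j$. For $i\leq k$, the $i$th derivative of $u^{2-n}$ is at most $u^{2-n}(2n/\varepsilon^2)^i$ in absolute value. Applying the Leibniz rule to $Q=u^{2-n}\phi$ and taking $n=N_k$ yields
$$\max_{[\varepsilon,1-\varepsilon]}|Q^{(k-3)}|\leq\omega e^k\Big(\frac{3N_k}{\varepsilon^2}\Big)^{k-3}.$$
Since $\lambda_k=O(\lambda_{k-3})$, this proves (ii).

(iii) The function $Q$ is analytic at $0$ and $1$. So by (i) and (ii) with $\lambda_k=k^s$, we have $N_k=O(k^s)$ if and only if $Q$ is Gevrey of order $s$ on $[0,1]$. By Komatsu's theorem this holds if and only if $F$, and hence $f$, is Gevrey of order $s$ on $[0,\omega]$. \qed

\subsection{Results on Fuss--Catalan numbers}

Fix a real number $\rho>1$. The generating function of the Fuss--Catalan numbers is
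$$B(y):=\sum_{j\geq0}\frac{1}{\rho j+1}\binom{\rho j+1}{j}y^j.$$
It satisfies $B=1+yB^\rho$ (Graham, Knuth and Patashnik, 1994, Section 5.4), and for $\rho=2$ its coefficients are the Catalan numbers. Define
$$Y(\zeta):=\frac{\zeta-1}{\zeta^\rho},\qquad J(\zeta):=\frac{\zeta}{\rho-(\rho-1)\zeta},\qquad\kappa:=\frac{\rho}{\rho-1},\qquad R:=Y(\kappa).$$
On the real line, $Y$ increases on $[1,\kappa]$ and decreases on $[\kappa,\infty)$. By Stirling's formula,
\be\label{stir}
\binom{\rho r}{r}=R^{-r}\sqrt{\frac{\kappa}{2\pi r}}\,\big(1+O(1/r)\big).
\ee
For $1<p\leq\kappa$, define the \emph{loop}
$$L(p):=\{\zeta\in\mathbb C:\ |\zeta|<p,\ |\zeta-1|<Y(p)|\zeta|^\rho\}.$$
Let $\Lb(p)$ be the compact set defined by the corresponding weak inequalities. We abbreviate $L=L(\kappa)$ and $\Lb=\Lb(\kappa)$.

\head{Lemma 2}
\begin{enumerate}[(i)]
\item {\it On $\Lb(p)$ we have $|1-1/\zeta|\leq1-1/p$, and hence $\re\zeta>1/2$. The set $\Lb(p)$ is the closure of $L(p)$ and meets the circle $|\zeta|=p$ only at $p$. The function $Y$ maps $L(p)$ conformally onto the disc $|y|<Y(p)$, with inverse $B$.}
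\item {\it If $g$ is analytic at $1$, then for small $y$,
\be\label{gf}
\sum_{r\geq0}T_{\rho r,r}[g]\,y^r=J(B(y))\,g(B(y)).
\ee
If $p<\kappa$ and $g$ is analytic on $L(p)$ with $|g|\leq M$, then $|T_{\rho r,r}[g]|\leq CMY(p)^{-r}$, where $C$ depends only on $\rho$ and $p$.}
\item {\it If $g$ is analytic with $|g|\leq M$ on an open set $U\supset\Lb$, then for $r\geq1$,
$$\Big|\frac{T_{\rho r,r}[g]}{\binom{\rho r}{r}}-g(\kappa)\Big|\leq\frac{CM}{\sqrt r},$$
where $C$ depends only on $\rho$ and $U$.}
\end{enumerate}

\noindent{\bf Proof} See the Appendix. \qed

\head{Remark 2} Equation (\ref{gf}) is a form of Lagrange inversion. When $g$ is a power of $\zeta$, it is the generating function behind the identities of Jensen and Hagen--Rothe (see Gould, 1956). We apply it to $g=q_u$.

\subsection{The threshold for polynomial densities}

Let $f$ be a polynomial that is positive on $(0,\omega]$, and regard $F$ as a polynomial on $\mathbb C$. Let $\bar x$ be the first positive zero of $f$, and put $\bar u:=F(\bar x)>1$. If $f$ has no positive zero, put $\bar u:=\infty$. Then $Q$ extends analytically to $(0,\bar u)$ with $q>0$.

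For $0<s<\bar u$, follow the solution of $F(x)=se^{i\varphi}$ that starts at $x=Q(s)$, as $\varphi$ increases from $0$ to $\pi$. It can be followed until it reaches a zero of $f$. Let $\Theta(s)$ be the first angle at which this happens, with $\Theta(s)=\pi$ if there is none. Define
$$V:=\{se^{i\Theta(s)}:\Theta(s)<\pi\},\qquad W:=\{se^{i\varphi}:0<s<\bar u,\ |\varphi|<\Theta(s)\}.$$
Each point of $V$ is the value of $F$ at a zero of $f$. This zero is nonreal, because $F$ is real on the real line. So $V$ is finite and $W$ is open, and $Q$ and $q$ extend analytically to $W$. The \emph{critical ratio} is
\be\label{rho}
\rho^*:=\max\left\{1,\ \sup\frac{\log(p-u)-\log|v-u|}{\log p-\log|v|}\right\},
\ee
where the supremum is over $v\in V$, $0<u\leq1$ and real $p$ with $\max\{u,|v|\}<p\leq\bar u$. If $V$ is empty, then $\rho^*=1$.

The next lemma explains this formula in terms of loops. For $0<u\leq1$, put $\sigma(u):=\min\{\kappa,\bar u/u\}$.

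\head{Lemma 3} {\it The number $\rho^*$ is finite, and the following hold for every $\rho>1$.}
\begin{enumerate}[(i)]
\item {\it Let $0<u\leq1$ and $1<p\leq\sigma(u)$. If $V$ does not meet $uL(p)$, then $uL(p)\subset W$, and every point of $u\Lb(p)$ outside $W$ is $\bar u$, a point of $V$, or the conjugate of a point of $V$.}
\item {\it $V$ meets $uL(\sigma(u))$ for some $u\in(0,1]$ if and only if $\rho<\rho^*$.}
\item {\it If $V$ meets $u\Lb(\sigma(u))$ for some $u\in(0,1]$, then $\rho\leq\rho^*$.}
\end{enumerate}

\noindent{\bf Proof} See the Appendix. \qed

\head{Theorem 2} {\it Suppose $f$ is a polynomial that is positive on $(0,\omega]$. Then the following hold.}
\begin{enumerate}[(i)]
\item {\it $N_k$ is finite for every $k$, and $\lim_{k\to\infty}N_k/k=\rho^*$.}
\item {\it $\rho^*>1$ if and only if $\re(1/v)>1/\bar u$ for some $v\in V$. In particular, $\rho^*=1$ if all zeros of $f$ are real.}
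\item {\it Let $k\to\infty$ and $n/k\to\rho$, where $\rho^*<\rho<\infty$, and let $0<x<\omega$. The equilibrium bid at $x$ converges to $Q\big(\frac{\rho}{\rho-1}F(x)\big)$ if $\frac{\rho}{\rho-1}F(x)<\bar u$. It tends to infinity if $\frac{\rho}{\rho-1}F(x)>\bar u$.}
\end{enumerate}

\noindent{\bf Proof} If $F$ has a zero of order $\ell$ at the origin, then near $0$ we have $Q(z)=\psi(z^{1/\ell})$ with $\psi$ analytic, $\psi(0)=0$ and $\psi'(0)>0$. So Lemma 1 applies.

\head{Proof of the upper bound in (i)} Fix $\rho>\rho^*$ and let
$$S_r(u):=T_{\rho r,r}[q_u]\Big/\binom{\rho r}{r}.$$
We show that $S_r>0$ on $(0,1]$ for all large $r$. By Lemma 1 and Proposition 1, this gives $N_k\leq\rho k+O(1)$ for large $k$, and hence finiteness for all $k$. By compactness, it suffices to take a sequence of integers $r\to\infty$ with points $u_r\in(0,1]$ converging to some $u\in[0,1]$, and to show that eventually $S_r(u_r)>0$. If $u>0$, Lemma 3 gives
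\be\label{inW}
u\Lb(\sigma(u))\setminus\{\bar u\}\subset W.
\ee

\emph{Case 1: $u=0$.} The functions $u_r^{1-1/\ell}q(u_r\zeta)$ converge to $\psi'(0)\zeta^{1/\ell-1}/\ell$ uniformly on a neighborhood of $\Lb$. By Lemma 2(iii), $u_r^{1-1/\ell}S_r(u_r)$ has a positive limit.

\emph{Case 2: $0<\kappa u<\bar u$.} By (\ref{inW}), for large $r$ the functions $q_{u_r}$ are analytic and uniformly bounded on a fixed neighborhood of $\Lb$. By Lemma 2(iii), $S_r(u_r)\to q(\kappa u)>0$.

In the remaining cases $\bar u$ is finite, and we split off the singularity of $q$ at $\bar u$. Near $\bar x$ we have $\bar u-F(x)\sim c(\bar x-x)^m$ with $c>0$ and an integer $m\geq2$. Hence $q$ continues to a disc about $\bar u$, slit along $[\bar u,\infty)$, on which $q(z)\sim c'(\bar u-z)^{1/m-1}$ as $z\to\bar u$, with $c'>0$. So for small $\varepsilon$, the function $w(s):=\pi^{-1}\im q(s+i0)$ is positive and integrable on $(\bar u,\bar u+\varepsilon]$. Take $\varepsilon$ so small that the disc $\Delta:=\{|z-\bar u|<\varepsilon\}$ meets $W$ exactly in $\Delta\cap\{|z|<\bar u\}$. Put
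$$g(z):=\int_{\bar u}^{\bar u+\varepsilon}\frac{w(s)}{s-z}\,ds,\qquad h:=q-g.$$
Cauchy's formula on the slit disc shows that $h$ is analytic on $\Delta$, and hence on $W\cup\Delta$. All derivatives of $g$ are positive on $(0,\bar u)$, and $g(z)\to\infty$ as $z\uparrow\bar u$.

\emph{Case 3: $\kappa u=\bar u$.} By (\ref{inW}) and Lemma 2(iii), $T_{\rho r,r}[h_{u_r}]/\binom{\rho r}{r}$ is bounded. For fixed $j$ and $\nu=\rho r$, the ratio in (\ref{ratio}) tends to $(\kappa-1)^j$. So (\ref{T}) and Fatou's lemma give
$$\liminf\frac{T_{\rho r,r}[g_{u_r}]}{\binom{\rho r}{r}}\geq\sum_{j\geq0}\frac{g^{(j)}(u)}{j!}(\bar u-u)^j=\infty.$$
Thus $S_r(u_r)\to\infty$.

\emph{Case 4: $\kappa u>\bar u$.} Now $\sigma(u)=\bar u/u<\kappa$, and $\Lb(p)$ decreases to $\Lb(\sigma(u))$ as $p\downarrow\sigma(u)$. By (\ref{inW}), we can fix $p\in(\sigma(u),\kappa)$ with $u\Lb(p)\subset W\cup\Delta$. Lemma 2(ii) gives
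\be\label{hb}
T_{\rho r,r}[h_{u_r}]=O\big(Y(p)^{-r}\big).
\ee
Fix $p'\in(\sigma(u),p)$. There is an $\varepsilon'\in(0,\varepsilon)$ such that $\bar u+\varepsilon'\leq u_rp'$ for large $r$. We have
$$[t^j]\frac{1}{s-u_r(1+t)}=\frac{1}{s-u_r}\Big(\frac{s}{u_r}-1\Big)^{-j}.$$
Keeping only $s\leq\bar u+\varepsilon'$ in the integral for $g$, we get $[t^j]\,g(u_r(1+t))\geq c''(p'-1)^{-j}$, with $c''>0$ independent of $j$ and $r$. Let $j_r=\lfloor\rho r(1-1/p')\rfloor$, which is at most $r$ since $p'<\kappa$. All terms of (\ref{T}) are positive for $g_{u_r}$. Keeping one of them and using Stirling's formula, we get
$$T_{\rho r,r}[g_{u_r}]\geq c''\binom{\rho r}{j_r}(p'-1)^{j_r-r}=Y(p')^{-r}e^{o(r)}.$$
Since $Y(p')<Y(p)<R$, comparison with (\ref{hb}) and (\ref{stir}) shows that $S_r(u_r)\to\infty$.

\head{Proof of the lower bound in (i)} Since $N_k\geq k$, we may assume $\rho^*>1$. Fix $\rho\in(1,\rho^*)$. By Lemma 3(ii), there is a $u\in(0,1]$ such that $V$ meets $uL(\sigma(u))$. Let $R_1$ be the least value of $|Y(v/u)|$ over $v\in V\cap uL(\sigma(u))$, and define $p\in(1,\sigma(u))$ by $Y(p)=R_1$. Then $V$ meets $u\Lb(p)$ but not $uL(p)$.

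By (\ref{gf}) and Lemma 3(i), the function
$$G(y):=\sum_{r\geq0}T_{\rho r,r}[q_u]\,y^r=J(B(y))\,q(uB(y))$$
is analytic for $|y|<R_1$. It continues across the circle $|y|=R_1$, except at the finitely many points $y_j$ for which $uB(y_j)$ or its conjugate lies in $V$. There is at least one such point. None is real, because $B$ is real on $(-R,R)$.

As $y\to y_j$, the point $Q(uB(y))$ tends to a zero of $f$, say of order $m_j-1\geq1$. Since $B$ is conformal at $y_j$, the function $G$ has a convergent Puiseux expansion there, whose leading term is a nonzero multiple of $(1-y/y_j)^{1/m_j-1}$. Let $m=\max m_j$. The transfer theorem for finitely many singularities (Flajolet and Sedgewick, 2009, Theorem VI.5) says that the coefficients of these leading terms can be added, with an error of smaller order. It gives
$$r^{1/m}R_1^r\,T_{\rho r,r}[q_u]=E_r+o(1),\qquad E_r:=\sum_{j:\,m_j=m}c_j(R_1/y_j)^r,$$
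with all $c_j\neq0$. The sequence $E_r$ is real by conjugate symmetry, and $|E_r|\leq M:=\sum|c_j|$.

The numbers $R_1/y_j$ are distinct, of modulus $1$, and different from $1$. So over a block of $H$ consecutive integers, the average of $E_r$ tends to $0$ and the average of $E_r^2$ tends to $\sum|c_j|^2>0$ as $H\to\infty$, uniformly in the position of the block. For $\eta>0$, the inequality $E_r\geq-\eta$ implies $E_r^2\leq M(E_r+2\eta)$. If $\eta$ is small and $H$ is large, this cannot hold throughout a block. Hence every block of length $H$ contains an $r$ with $E_r<-\eta$.

By Lemma 1, for every large $k$ there is an $r\in[k-2-H,k-2]$ such that $(\rho r,r)$ is not feasible. Proposition 1 then gives $N_k\geq N_{r+2}>\rho(k-2-H)$. This completes the proof of (i).

\head{Proof of (ii)} The quotient in (\ref{rho}) exceeds $1$ if and only if $|1-u/v|<1-u/p$. This implies $\re(1/v)>1/p\geq1/\bar u$. Conversely, if $\re(1/v)>1/\bar u$, choose a finite $p\leq\bar u$ with $\re(1/v)>1/p$. Then $p>|v|$, and $|1-u/v|<1-u/p$ for small $u$. If all zeros of $f$ are real, then $V$ is empty.

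\head{Proof of (iii)} Let $u=F(x)$, and first take $\nu=\rho r$. Since $\binom{\rho r}{r}=\kappa\binom{\rho r-1}{r}$, equation (\ref{bid}) gives
$$b_{\rho r,r}(u)=\kappa\,T_{\rho r,r}[\zeta^{-1}Q_u]\Big/\binom{\rho r}{r},\qquad b'_{\rho r,r}=\kappa S_r.$$
If $\kappa u<\bar u$, then $b_{\rho r,r}(u)\to Q(\kappa u)$ by (\ref{inW}) and Lemma 2(iii). If $\kappa u>\bar u$, then $S_r\to\infty$ on $(\bar u/\kappa,u)$ by Case 4, so $b_{\rho r,r}(u)\to\infty$ by Fatou's lemma.

In general, take $\rho^*<\rho_1<\rho<\rho_2$. By Proposition 1 and Lemma 1, for large $k$ we have $b_{\rho_2r,r}(u)\leq b_{n-1,r}(u)\leq b_{\rho_1r,r}(u)$. Let $k\to\infty$, and then let $\rho_1,\rho_2\to\rho$. \qed

\head{Remark 3} For the uniform distribution, the limit in (iii) is $\rho x/(\rho-1)$, in agreement with the known equilibrium $(n-1)x/(n-k+1)$. For the triangle distribution it is $x\sqrt{\rho/(\rho-1)}$. In general, the limit bid of a high type depends on the polynomial $F$ beyond the support $[0,\omega]$.

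\subsection{The threshold for quadratic densities}

A quadratic density with real zeros that is positive on $(0,\omega]$ has $\rho^*=1$ by Theorem 2(ii). So let
\be\label{quad}
f(x)=a\big[(x-c)^2+d^2\big],\qquad a,d>0,
\ee
and put
$$\xi:=c+id,\qquad v:=F(\xi)=a\Big(\frac{c^3}{3}+cd^2+\frac{2d^3}{3}\,i\Big).$$
Then $\bar u=\infty$, so $\sigma(u)=\kappa$ for all $u$. Clearly $V\subset\{v\}$. If $V$ were empty, $Q$ would be analytic in the upper and lower half-planes. It also continues analytically along the whole real line, where $f>0$. It would then be a nonconstant entire function of growth $O(|z|^{1/3})$, which is impossible. Hence $V=\{v\}$.

Suppose $\rho^*>1$, take $\rho=\rho^*$, and write $\zeta_u:=v/u$. By Lemma 3(ii), $\zeta_u\notin L$ for all $u\in(0,1]$. Call $u\in(0,1]$ a \emph{contact point} if $\zeta_u\in\Lb$. At a contact point, $|\zeta_u|<\kappa$ and $|Y(\zeta_u)|=R$. The contact points form a compact subset of $[|v|/\kappa,1]$. This set is nonempty: apply Lemma 3(ii) to ratios increasing to $\rho^*$, and take a limit point of the resulting values of $u$.

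\head{Lemma 4} {\it Let $f$ be as in $(\ref{quad})$ with $\rho=\rho^*>1$. Let $u_0$ be a contact point and $\delta$ a real number. Then, uniformly for $u\in(0,1]$ in a neighborhood of $u_0$,
$$\sqrt{\pi r}\,R^r\,T_{\rho r+\delta,r}[q_u]=\kappa^\delta\sqrt{\frac{\kappa}{2}}\,q(\kappa u)+2\re\Big[K(u)\zeta_u^\delta\Big(\frac{R}{Y(\zeta_u)}\Big)^r\Big]+O(r^{-1/2}),$$
where $K$ is continuous and}
\be\label{K}
K(u)^2=-\frac{J(\zeta_u)}{2f'(\xi)(v-u)}.
\ee

\noindent{\bf Proof} See the Appendix. \qed

\head{Theorem 3} {\it Suppose $f$ is a quadratic polynomial that is positive on $(0,\omega]$.}
\begin{enumerate}[(i)]
\item {\it $\rho^*>1$ if and only if the zeros of $f$ are nonreal and have positive real part. Every number greater than $1$ is the critical ratio of some such density.}
\item {\it If $\rho^*>1$, then $N_k=\rho^*k+O(1)$.}
\item {\it Let $\omega=1$ and $f(x)=\frac35(8x^2-8x+3)$. For all sufficiently large $k$, the $k$th price auction has a symmetric, increasing equilibrium if and only if $n\geq2k$.}
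\end{enumerate}

\noindent{\bf Proof} (i) The first claim follows from Theorem 2(ii), since $\re v$ has the sign of $c$.

Given $\rho>1$, let $\zeta_0$ be a point of $\Lb$ with the largest argument. This argument lies in $(0,\pi/2)$, and no point of the open set $L$ attains it. The ratio $2d^3/(c^3+3cd^2)$ takes all positive values, so we can choose $c,d>0$ with $\arg v=\arg\zeta_0$. For large $\omega$ the normalizing constant $a$ is small, so $|v|\leq|\zeta_0|$. Then $v/u\notin L$ for all $u$, while $v/u=\zeta_0$ for some $u\in(0,1]$. Lemma 3 gives $\rho^*=\rho$.

\vspace{0.1cm}
(ii) Take $\rho=\rho^*$. At a contact point $u$, define
$$D_\delta(u):=\frac{\sqrt{\kappa/2}\,q(\kappa u)}{2|K(u)|}\Big(\frac{\kappa}{|\zeta_u|}\Big)^\delta.$$
This is the ratio of the first term in Lemma 4 to the amplitude of the second. We prove two claims.

\emph{Claim A. If $D_\delta>1$ at every contact point, then $(\rho r+\delta,r)$ is feasible for all large $r$.}

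Take $r\to\infty$ and $u_r\to u$ as before. If $u$ is a contact point, then $|Y(\zeta_{u_r})|\geq R$ for large $r$, so $T_{\rho r+\delta,r}[q_{u_r}]$ is eventually positive by Lemma 4. Otherwise $u=0$, or $u\Lb\subset W$ by Lemma 3(i). Cases 1 and 2 in the proof of Theorem 2, applied to $\zeta^\delta q_{u_r}$, then give the same conclusion.

\emph{Claim B. For each contact point $u_0$ there is an $\eta>0$, equal to $1$ if $u_0<1$, such that if $D_\delta(u_0)<\eta$, then $(\rho r+\delta,r)$ is not feasible for any large $r$.}

Let $\zeta=\zeta_{u_0}$ and
$$\gamma:=\frac{\zeta Y'(\zeta)}{Y(\zeta)}=\frac{\zeta}{\zeta-1}-\rho.$$
Since $\zeta$ is nonreal, $\im\gamma\neq0$. If $u_0<1$, then $|Y(\zeta_u)|$ has a local minimum at $u_0$, so $\re\gamma=0$. Put $\eta:=\exp(-2\pi|\re\gamma|/|\im\gamma|)$. For $u=u_0e^{-t/r}$ with $0\leq t\leq2\pi/|\im\gamma|$, the bracket in Lemma 4 equals
$$K(u_0)\zeta^\delta\big(R/Y(\zeta)\big)^re^{-\gamma t}+o(1),$$
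uniformly in $t$. For each $r$, choose $t$ so that the leading term is real and negative. Its modulus is at least $\eta|K(u_0)||\zeta|^\delta$. Hence $T_{\rho r+\delta,r}[q_u]<0$ for large $r$, and Lemma 1 proves the claim.

Since $|\zeta_u|<\kappa$ on the compact set of contact points, Claim A applies to a large positive $\delta$ and Claim B to a large negative $\delta$. Part (ii) follows from Proposition 1.

\vspace{0.1cm}
(iii) Here $a=24/5$, $c=1/2$ and $d^2=1/8$, so $v=(5+i\sqrt2)/10$ and $|v|^2=27/100$. Take $\rho=2$, so that $\kappa=2$, $R=1/4$ and $B$ is the Catalan series. Then $|Y(\zeta_u)|=u|v-u|/|v|^2$, and
$$u^2|v-u|^2-\frac{|v|^4}{16}=\Big(u-\frac{9}{20}\Big)^2\Big(u^2-\frac{u}{10}-\frac{9}{400}\Big).$$
The condition $|\zeta_u|\leq2$ forces $u>1/4$, where the last factor is positive. So $\zeta_u$ is never in $L$, and it is in $\Lb$ only for $u_0=9/20$. By Lemma 3, $\rho^*=2$, and $u_0$ is the only contact point.

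At $\zeta=\zeta_{u_0}=2(5+i\sqrt2)/9$ we have
$$|\zeta|^2=\frac43,\qquad|J(\zeta)|^2=\frac32,\qquad|v-u_0|=\frac{3}{20},\qquad|f'(\xi)|=\frac{12\sqrt2}{5}.$$
So (\ref{K}) gives $|K(u_0)|^2=25\sqrt3/36$. With $x_0:=Q(9/10)$, it follows that
$$D_\delta(u_0)^2=\frac{9\cdot3^\delta}{25\sqrt3\,f(x_0)^2}.$$
Since $F(0.92)<0.88$, we have $0.92<x_0<1$, and therefore $1.4<f(x_0)<1.8$. Hence
$$D_2(u_0)^2<\frac{1.88}{1.96}<1<\frac{5.6}{3.24}<D_3(u_0)^2.$$
By Claims A and B, for large $r$ the pair $(2r+3,r)$ is feasible and $(2r+2,r)$ is not. As $n=\nu+1$ and $k=r+2$, this says that $N_k=2k$. \qed

\head{Remark 4} Log-concavity of $F$ guarantees an equilibrium of the third price auction for every $n\geq3$ (see Nawar and Sen, 2018, Remark 2). For large $k$, even a log-concave density may need more than $k$ bidders by a constant factor. The density proportional to $(3-x)^2+1$ on $[0,1]$ is decreasing and log-concave, and Theorem 3(i) shows that it has $\rho^*>1$.

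\section*{Appendix}

For $c>0$ and bounded measurable $g$ on $[0,1]$, define
$$A_cg(u):=c\int_0^1g(ut)\,t^{c-1}\,dt.$$
An operator of the form $g\mapsto\int g(ut)\,d\mu(t)$, with $\mu$ a probability measure on $[0,1]$, is determined by its action on the powers $u^j$. Such operators commute. Since $A_cu^j=\frac{c}{c+j}u^j$, comparison with the moments of the beta distribution shows that (\ref{eq}) is equivalent to
\be\label{A}
Q=A_{\nu-1}A_{\nu-2}\cdots A_{\nu-r}\,b\qquad\mbox{on }(0,1].
\ee

\head{Proof of Proposition 1} If $g$ is nonnegative and increasing, then so is $A_cg$, and $A_cg\leq g$. For $c'\geq c$, comparing the action on powers gives
$$A_c=A_{c'}P_{c,c'},\qquad P_{c,c'}:=\frac{c}{c'}I+\Big(1-\frac{c}{c'}\Big)A_c.$$
So if $b$ solves (\ref{A}) for $(\nu,r)$, then $\prod_{j=1}^rP_{\nu-j,\nu'-j}\,b$ solves it for $(\nu',r)$. This function is nonnegative, increasing and at most $b$. If $r\geq2$, then $A_{\nu-1}b$ solves (\ref{A}) for $(\nu-1,r-1)$, which gives $N_{k+1}\geq N_k+1$. \qed

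\head{Proof of Lemma 1} For smooth $g$,
$$r!\,T_{\nu,r}[g_u]=u^{r-\nu}\frac{d^r}{du^r}\big(u^\nu g(u)\big)=\prod_{j=0}^{r-1}(\theta+\nu-j)\,g(u).$$
Hence $b_{\nu,r}=\prod_{j=1}^r\big(1+\theta/(\nu-j)\big)Q$. The formula for its derivative follows from $\frac{d}{du}\theta=(\theta+1)\frac{d}{du}$. By hypothesis, $b_{\nu,r}$ extends continuously to $0$ with value $0$.

If $g$ and $\theta g$ are bounded, integration by parts gives $A_c(1+\theta/c)g=g$. So $b_{\nu,r}$ solves (\ref{A}). If its derivative is positive, it is nonnegative and increasing, and $(\nu,r)$ is feasible.

Conversely, $A_cg=0$ implies $g=0$ almost everywhere. So an increasing solution of (\ref{A}) equals the continuous function $b_{\nu,r}$ almost everywhere, and hence everywhere on $(0,1)$. This forces $b_{\nu,r}'\geq0$ on $(0,1]$. \qed

\head{Proof of Lemma 2} (i) On $\Lb(p)$ we have $|\zeta-1|/|\zeta|\leq Y(p)p^{\rho-1}=1-1/p$. So $\re\zeta>1/2$, and $Y$ is analytic there. If $|\zeta|=p$, then $|\zeta-1|\geq p-1$, with equality only at $\zeta=p$. This point is a limit of points of $[1,p)\subset L(p)$, and the other points of $\Lb(p)$ are in the closure of $L(p)$ by the open mapping theorem.

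It follows that $|Y|=Y(p)$ on the boundary of $L(p)$, so $Y$ is a proper map from $L(p)$ to the disc $|y|<Y(p)$. Its only zero is the simple zero at $1$, so it is a conformal bijection. The inverse satisfies $\zeta=1+y\zeta^\rho$, so it is $B$.

(ii) With $y=Y(\zeta)$ we have $d\zeta/(\zeta-1)=J(\zeta)\,dy/y$. Integrating around $\zeta=1$ gives
$$T_{\rho r,r}[g]=\frac{1}{2\pi i}\oint\frac{g(\zeta)}{Y(\zeta)^r}\frac{d\zeta}{\zeta-1}=\frac{1}{2\pi i}\oint J(B(y))\,g(B(y))\frac{dy}{y^{r+1}},$$
which is (\ref{gf}). If $p<\kappa$, then $J$ is bounded on $L(p)$, and Cauchy's estimate gives the stated bound.

(iii) We have $Y'(\zeta)=(\rho-1)(\kappa-\zeta)\zeta^{-\rho-1}$. So on $\Lb$, we have $|Y'(\zeta)|\geq c|\kappa-\zeta|$ and $|R-Y(\zeta)|\leq C|\kappa-\zeta|^2$ for positive constants $c$ and $C$. Hence
$$|B'(y)|=O\big(|R-y|^{-1/2}\big)\qquad(|y|<R).$$
The function $\tilde g:=J\cdot(g-g(\kappa))$ is analytic on $U$, and its derivative is $O(M)$ on $\Lb$. Therefore the mean of $|(\tilde g\circ B)'|$ over the circle $|y|=t$ is $O(M)$, uniformly for $t<R$. Cauchy's formula for this derivative shows that the $r$th coefficient of $\tilde g\circ B$ is $O(MR^{-r}/r)$. By (\ref{gf}), this coefficient is $T_{\rho r,r}[g]-g(\kappa)\binom{\rho r}{r}$. Now use (\ref{stir}). \qed

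\head{Proof of Lemma 3} (i) Let $z=se^{i\varphi}\in u\Lb(p)$ with $z\neq\bar u$. By Lemma 2(i), $s<\bar u$ and $|\varphi|<\pi/2$. Suppose $|\varphi|>\Theta(s)$. Then $s<up$, and $|se^{i\Theta(s)}-u|<|z-u|$. So the point $se^{i\Theta(s)}$ of $V$ lies in $uL(p)$, a contradiction. Thus either $z\in W$, or $|\varphi|=\Theta(s)$. In the latter case $z$ or its conjugate is in $V$, and $z\notin uL(p)$.

(ii) and (iii) For $v\in V$ and $p>\max\{u,|v|\}$, the quotient in (\ref{rho}) exceeds $\rho$ if and only if
\be\label{Yin}
|Y(v/u)|<Y(p/u),
\ee
and the same holds with weak inequalities. If $v\in u\Lb(\sigma(u))$, then $|v|<u\sigma(u)$ because $v$ is nonreal. Taking $p=u\sigma(u)$ proves (iii) and the ``only if'' part of (ii).

If $\rho<\rho^*$, then (\ref{Yin}) holds for some $v,u,p$ allowed in (\ref{rho}). If $p/u\leq\kappa$, then $v/u\in L(p/u)\subset L(\sigma(u))$. If $p/u>\kappa$, then $\sigma(u)=\kappa$ and $|Y(v/u)|<R$. Moreover $|v|/u<\kappa$, since otherwise $|Y(v/u)|\geq Y(|v|/u)>Y(p/u)$. So again $v/u\in L(\sigma(u))$.

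Finally, if $1<\rho<\rho^*$, then (ii) and Lemma 2(i) give $\sin\arg v\leq|1-u/v|\leq1/\rho$ for some $v\in V$. As $V$ is a finite set of nonreal points, $\rho^*$ is finite. \qed

\head{Proof of Lemma 4} By Lemma 3, $uL\subset W$ for all $u\in(0,1]$. So
$$G_u(y):=J(B(y))\,B(y)^\delta\,q(uB(y))$$
is analytic for $|y|<R$, and its coefficients are $T_{\rho r+\delta,r}[q_u]$ by (\ref{gf}). Put $y_u:=Y(\zeta_u)$. For $u\leq1$ near $u_0$, we have $|\zeta_u|<\kappa$ and hence $|y_u|\geq R$.

Since $Y'(\zeta_{u_0})\neq0$, the function $B$ continues analytically to a neighborhood of $y_{u_0}$, with $B(y_{u_0})=\zeta_{u_0}$. As $B$ is real on $(-R,R)$, the point $y_{u_0}$ is nonreal. In that neighborhood,
$$uB(y)-v=-J(\zeta_u)(v-u)(1-y/y_u)\big(1+O(y-y_u)\big),$$
where the last factor is analytic in $(u,y)$. Since $\xi$ is a simple zero of $f$, the product $(z-v)^{1/2}q(z)$ is an analytic function of $(z-v)^{1/2}$ near $v$, and its square tends to $1/(2f'(\xi))$. It follows that near $y_{u_0}$,
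$$G_u(y)=\frac{H_u\big(\sqrt{1-y/y_u}\big)}{\sqrt{1-y/y_u}}.$$
Here $H_u$ is analytic and uniformly bounded on a fixed disc about $0$ and depends continuously on $u$, and $H_u(0)=K(u)\zeta_u^\delta$ with $K$ as in (\ref{K}). The conjugate representation holds near $\bar y_{u_0}$.

Subtract from $G_u$ the three functions
$$\kappa^\delta q(\kappa u)J(B(y)),\qquad\frac{H_u(0)}{\sqrt{1-y/y_u}},\qquad\frac{\overline{H_u(0)}}{\sqrt{1-y/\bar y_u}}.$$
By Lemma 3(i), all points of $u_0\Lb$ other than $v$ and $\bar v$ lie in $W$. Away from $y_{u_0}$ and $\bar y_{u_0}$, we can therefore argue as in the proof of Lemma 2(iii). Together with the local representations, this shows that the derivative of the remainder is
$$O\big(|y-R|^{-1/2}+|y-y_u|^{-1/2}+|y-\bar y_u|^{-1/2}\big)$$
for $|y|<R$, uniformly in $u$. Its means over the circles $|y|=t<R$ are uniformly bounded, so the $r$th coefficient of the remainder is $O(R^{-r}/r)$. The lemma follows from (\ref{stir}), the bound $|y_u|\geq R$, and
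$$[y^r](1-y/y_u)^{-1/2}=y_u^{-r}(\pi r)^{-1/2}\big(1+O(1/r)\big).$$
\qed

\section*{References}
\begin{description}
\item Bernstein, S. (1936). Sur la convergence de certaines suites de polyn\^omes. {\it Journal de Math\'ematiques Pures et Appliqu\'ees} 15, 345--358.
\item Flajolet, P., Sedgewick, R. (2009). {\it Analytic Combinatorics}. Cambridge University Press.
\item Gould, H.W. (1956). Some generalizations of Vandermonde's convolution. {\it American Mathematical Monthly} 63, 84--91.
\item Graham, R.L., Knuth, D.E., Patashnik, O. (1994). {\it Concrete Mathematics}, 2nd edition. Addison-Wesley.
\item Hadamard, J. (1945). {\it The Psychology of Invention in the Mathematical Field}. Princeton University Press.
\item Kagel, J.H., Levin, D. (1993). Independent private value auctions: bidder behaviour in first-, second- and third-price auctions with varying numbers of bidders. {\it Economic Journal} 103, 868--879.
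\item Komatsu, H. (1979). The implicit function theorem for ultradifferentiable mappings. {\it Proceedings of the Japan Academy, Series A} 55, 69--72.
\item Lorentz, G.G. (1953). {\it Bernstein Polynomials}. University of Toronto Press.
\item Mihelich, M., Shu, Y. (2018). $k$-price auctions and combination auctions. arXiv:1810.03494.
\item Mihelich, M., Shu, Y. (2019). Analytical solution of $k$th price auction. arXiv:1911.04865.
\item Monderer, D., Tennenholtz, M. (2000). $k$-price auctions. {\it Games and Economic Behavior} 31, 220--244.
\item Nawar, A.-H., Sen, D. (2018). $k$th price auctions and Catalan numbers. {\it Economics Letters} 172, 69--73; arXiv:1808.05996.
\item Widder, D.V. (1941). {\it The Laplace Transform}. Princeton University Press.
\end{description}

\end{document}
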